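\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf JOINT TAILS OF STRONGLY RAYLEIGH RANDOM VECTORS:\\[2mm]
THE KAHN--KALAI THEOREM\\[2mm]
AND DIMENSION-FREE COMPARISON}\\[6mm]
{\sc Abstract.}
\end{center}

We prove the Kahn--Kalai theorem and Talagrand's selector theorem for every
strongly Rayleigh random vector in $\{0,1\}^d$, for instance a random spanning
tree or a determinantal process with Hermitian kernel. The joint tail function
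of the vector replaces the product weights of the independent case. We deduce
that domination of joint tails by such a vector, whose coordinates may be
multiplied by independent non-negative variables, implies domination of all
increasing convex functionals after an absolute dilation.

\vspace{3mm}

{\it Key words and phrases:} joint tail function, natural function, strongly
Rayleigh measure, expectation threshold, small cover, selector process,
increasing convex order, rearrangement invariant norm.

\vspace{3mm}

{\it Mathematics Subject Classification (2020):} primary 60E15, 60C05;
secondary 60G55, 46E30.

\section{Introduction. Earlier results.}

We start from dimension one. If two non-negative random variables satisfy
$\PP(\xi\ge x)\le\PP(\eta\ge x)$ for all $x$, they can be coupled so that
$\xi\le\eta$. The tail function therefore controls every increasing event and
every rearrangement invariant norm.

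Ostrovsky and Sirota \cite{OS} built a theory of exponential tails for random
vectors, in which the part of the tail is played by orthant probabilities such as
\[
U(\eta,x)=\PP(\eta_1\ge x_1,\dots,\eta_d\ge x_d).
\]
They relate these to the moment generating function, to mixed moments and to
Orlicz norms. Their exponents need not split into sums over coordinates, and
their constants depend on the dimension. This raises a basic question. When $d$
is large and the coordinates are dependent, how much does the joint tail
function still control?

An increasing event is a union of orthants, so $U$ bounds its probability from
above. The difficulty lies in the converse. The following is known.

\head{1.} Let $\eta\in\{0,1\}^d$ have {\it independent} coordinates. Then the
best union bound locates the threshold of any increasing event within a
logarithmic factor. This was conjectured by Kahn and Kalai \cite{KK} and proved
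by Park and Pham \cite{PP1}, after \cite{ALWZ,FKNP}. See \cite{PV,DG} for unequal
marginals and \cite{Per} for a survey.

\head{2.} Under the same independence assumption, no logarithm is lost for the
event that a supremum of positive linear forms is much larger than its mean.
This is Talagrand's selector conjecture \cite{Tal}, proved in \cite{PP2}; see
also \cite{BMM1,BMM2}.

\head{3.} Domination of the moment generating function by that of a Gaussian
vector implies domination in the convex order, up to an absolute factor
\cite{vH,ST}. The preprint \cite{Weak} treats log-concave reference vectors.
Discrete laws such as random spanning trees are not log-concave in this sense.

\vspace{3mm}

{\bf Our aim is to prove the statements 1 and 2, and a comparison theorem for
joint tails, for all strongly Rayleigh vectors.}

\vspace{3mm}

Identify $\eta\in\{0,1\}^d$ with a random set and put $q(S)=\PP(S\subset\eta)$.
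Let $\eta$ be strongly Rayleigh, and let $\FF$ be an increasing family whose
minimal members have at most $\ell$ elements. Theorem 5.1 shows that either
$\PP(\eta\in\FF)\ge1/2$, or there is a family $\GG$ such that each member of
$\FF$ contains a member of $\GG$ and
\[
\sum_{S\in\GG}\big(1024\,\lceil\log_2(\ell+1)\rceil\big)^{-|S|}\,q(S)\le\frac12 .
\tag{1.1}
\]
This concerns a {\it single} sample of $\eta$ and its {\it true} joint
probabilities. No lower bound on $q$ or on conditional probabilities is assumed,
and hard constraints, such as the absence of cycles, are allowed. For the same
vectors we obtain the selector theorem (Theorem 6.1, Corollary 8.1) and a
comparison of increasing convex functionals (Theorem 7.1). The proofs use only
two sign conditions on the Hessian of $\log\EE e^{(\lambda,\eta)}$. To our
knowledge these results are new already for spanning trees and determinantal
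processes.

Our counting arguments are adaptations of those in \cite{PP1,PP2,BMM1}. There a
small set $T$ is inserted into the sample, at a cost that independence makes
explicit. For a tree the insertion may create a cycle, so some edges must first
be removed. For each fixed $T$, the couplings that go back to Feder and Mihail
\cite{FM}, see also \cite{PemP}, say how to do this. The new ingredient,
Theorem 4.1, makes room for {\it all} sets $T$ at once and {\it monotonically in}
$T$. In exchange, the resulting set does not have the conditional law exactly,
but only a density bounded by an exponential in $|T|$.

Section 2 fixes the notation, and Section 3 describes the class of vectors under
study. The coupling is constructed in Section 4. Sections 5, 6 and 7 deal with
increasing events, convex functionals and rearrangement invariant norms.
Section 8 treats sums of independent copies, and Section 9 collects further
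remarks.

\section{Notation. Definitions and assumptions.}

Let $E=\{1,\dots,d\}$. A set $S\subset E$ is identified with its indicator
$1_S$, and $S+e$ means $S\cup\{e\}$. Inclusions are not strict. Inequalities
between vectors, and monotonicity of functions on $\RR^d$, are understood
coordinatewise. We write $\supp x=\{j:x_j\ne0\}$.

\head{Definition 2.1.} The {\it natural function} of a random vector
$\eta\in\{0,1\}^d$ is
\[
\phi(\lambda)=\log\EE e^{(\lambda,\eta)},\qquad\lambda\in\RR^d .
\]
The name is taken from \cite{OS}, but we neither center $\eta$ nor maximize over
signs. The {\it tilt} of $\eta$ by $\lambda$ is the law with density
$e^{(\lambda,\cdot)-\phi(\lambda)}$ relative to the law of $\eta$. Its
covariance matrix is the Hessian of $\phi$ at $\lambda$.

\head{Definition 2.2.} The {\it joint tail function} of a random vector
$\xi\ge0$ is $U(\xi,x)=\PP(\xi\ge x)$, $x\in\RR^d_+$. For $\eta\in\{0,1\}^d$ we
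put $q(S)=U(\eta,1_S)$.

\vspace{2mm}

For such vectors the tails, the mixed moments and the Chernoff bound coincide:
\[
q(S)=\EE\prod_{j\in S}\eta_j=\lim_{s\to\infty}e^{\phi(s1_S)-s|S|}.
\tag{2.1}
\]

\head{Definition 2.3.} A random vector $\eta\in\{0,1\}^d$ is {\it repulsive} if
for all $\lambda\in\RR^d$ and all $i$
\[
\partial_i\partial_j\phi(\lambda)\le0\quad(j\ne i),\qquad
\sum_{j=1}^d\partial_i\partial_j\phi(\lambda)\ge0 .
\tag{2.2}
\]
In the language of \cite{Mur}, the function $\phi$ is $L^\natural$-convex.

\head{Definition 2.4.} A family $\FF$ of subsets of $E$ is {\it increasing} if
it is closed under passing to supersets. It is $\ell$-{\it bounded}, $\ell\ge1$,
if its minimal members have at most $\ell$ elements. We then always write
\[
r=\lceil\log_2(\ell+1)\rceil .
\]
A family $\GG$ {\it covers} $\FF$ if each member of $\FF$ contains a member of
$\GG$. The {\it covering cost} of $\FF$, relative to $\eta$, is
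\[
c_\theta(\FF)=\min\Big\{\sum_{S\in\GG}\theta^{|S|}q(S):\ \GG\text{ covers }\FF\Big\},
\qquad0\le\theta\le1 .
\tag{2.3}
\]

\head{Definition 2.5.} The {\it thinning} $\eta^{(p)}$ retains each element of
$\eta$ independently with probability $p$. Thus
$\PP(S\subset\eta^{(p)})=p^{|S|}q(S)$.

\section{Examples and transforms of repulsive vectors.}

A random set $\eta$ is {\it strongly Rayleigh} if the polynomial
$\EE\prod_{j\in\eta}z_j$ does not vanish when all $z_j$ lie in the open upper
half-plane. We use three facts due to Borcea, Br\"and\'en and Liggett \cite{BBL}.

\begin{itemize}
\item Determinantal processes, for which $q(S)=\det K_S$ with a Hermitian matrix
$0\le K\le I$, are strongly Rayleigh. They include product measures and weighted
random spanning trees.
\item Under any tilt of a strongly Rayleigh law, distinct coordinates have
non-positive covariance.
\item Each strongly Rayleigh $\eta$ has the law of $\tilde\eta\cap E$, where
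$\tilde\eta$ is a strongly Rayleigh subset of a larger ground set and
$|\tilde\eta|$ is constant \cite[Theorem 4.2]{BBL}.
\end{itemize}

\head{Proposition 3.1.} {\it Strongly Rayleigh vectors are repulsive.}

\head{Proof.} Tilt $\tilde\eta$ by $(\lambda,0)$. Its covariance matrix has
non-positive off-diagonal entries, and its rows sum to zero because
$|\tilde\eta|$ is constant. The Hessian of $\phi$ at $\lambda$ is the
$E\times E$ block of this matrix, so it satisfies (2.2). \eop

\head{Lemma 3.1.} {\it Let $\eta$ be repulsive.

{\rm(a)} Every tilt of $\eta$, the complement $E\setminus\eta$, and the
concatenation of $\eta$ with an independent repulsive vector are repulsive.

{\rm(b)} Let $w_{jk}\ge0$, $k=1,\dots,m$, and $w_j=\sum_kw_{jk}\le1$.
Independently of everything else, give $j$ the mark $k$ with probability
$w_{jk}$, and no mark with probability $1-w_j$. Then
$\hat\eta=\{(j,k):j\in\eta,\ j\text{ has the mark }k\}$ is repulsive. In
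particular, so is $\eta^{(p)}$.

{\rm(c)} If $S\cap T=\emptyset$, then $q(S\cup T)\le q(S)q(T)$.}

\head{Proof.} Part (a) is immediate from (2.2).

(b) Tilting by $e^{(\lambda,\hat\eta)}$ preserves the form of the pair
$(\eta,\hat\eta)$. Indeed, put $v_j=1-w_j+\sum_kw_{jk}e^{\lambda_{jk}}$. Then
$\eta$ is tilted by $(\log v_j)_j$, and $w_{jk}$ becomes
$w_{jk}e^{\lambda_{jk}}/v_j$. So it suffices to check (2.2) at $\lambda=0$.

For $i\ne j$ we have
$\Cov(\hat\eta_{ih},\hat\eta_{jk})=w_{ih}w_{jk}\Cov(\eta_i,\eta_j)\le0$.
Different marks at one site exclude each other, so their covariance is also
non-positive. With $p_j=\EE\eta_j$, the sum of the row $(j,k)$ equals
\[
w_{jk}\Big[p_j(1-w_jp_j)+\sum_{i\ne j}w_i\Cov(\eta_i,\eta_j)\Big]
\ge w_{jk}\sum_i\Cov(\eta_i,\eta_j)\ge0 .
\]

(c) The first condition in (2.2) gives
$\phi(s1_S+s1_T)\le\phi(s1_S)+\phi(s1_T)$ for $s\ge0$. Apply (2.1). \eop

\section{Making room. The basic coupling.}

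The problem here is to delete elements from a sample so that a prescribed set
$T$ can be inserted, and to do this consistently for all $T$.

\head{Theorem 4.1.} {\it Let $\eta$ be repulsive. On one probability space there
are a copy of $\eta$, a random set $W\subset\eta$, and random sets $A^T$,
$T\subset E$, such that almost surely
\[
A^T\subset W\setminus T,\qquad A^T\subset A^{T'}\ \text{ whenever }\ T'\subset T,
\tag{4.1}
\]
and for all $T,Z\subset E$}
\[
q(T)\,\PP(A^T\cup T=Z)\le8^{|T|}\,\PP(W=Z).
\tag{4.2}
\]

\head{Proof.} {\it Step 1. Reduction to full support.} Delete each element of
$\eta$ with probability $\varepsilon$, and then add each absent element with
probability $\varepsilon$. This is a composition of thinnings and
complementations. By Lemma 3.1 the result is repulsive, and it takes every value
with positive probability.

The joint law of $(\eta,W,(A^T)_T)$ lives on a fixed finite set, and the required
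properties are closed under convergence of such laws. Letting
$\varepsilon\to0$ along a subsequence, we may therefore assume that
$\PP(\eta=Y)>0$ for all $Y\subset E$.

\vspace{2mm}

{\it Step 2. Arrival rates.} We shall reveal the elements of $\eta$ at
independent uniform times. Up to a time change, this is the negative-fields
localization of Chen and Eldan \cite{CE}. For $0\le t\le1/2$ put
\[
h_t(S)=\sum_{Y\supset S}\PP(\eta=Y)(1-t)^{|Y\setminus S|}>0,
\]
so that $h_0(S)=q(S)$. Define
\[
b_t(e\mid S)=\frac{h_t(S+e)}{h_t(S)}\ \ (e\notin S),\qquad
b_t(e\mid S)=0\ \ (e\in S),\qquad b_t(S)=\sum_{e\in E}b_t(e\mid S).
\]
We claim that for $S\subset S'$ and $f\in E$
\[
b_t(f\mid S')\le b_t(f\mid S),\qquad
0\le b_t(S)-b_t(S')\le\frac{|S'\setminus S|}{1-t}.
\tag{4.3}
\]

It is enough to take $S'=S+e$ with $e\notin S$. Let $\nu$ be the law of $\eta$
reweighted by $(1-t)^{|\eta|}$ and conditioned on $S\subset\eta$. It is a limit
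of tilts, so its covariance matrix obeys the two inequalities in (2.2). Put
$p_f=\nu(f\in\eta)$. For $f\notin S$ we have $(1-t)b_t(f\mid S)=p_f$. For
$f\notin S+e$ we have
\[
(1-t)\,b_t(f\mid S+e)=\nu(f\in\eta\mid e\in\eta)
=p_f+\frac{\Cov_\nu(\eta_e,\eta_f)}{p_e}\le p_f .
\]
This gives the first part of (4.3). The second follows from
\[
(1-t)\big(b_t(S)-b_t(S+e)\big)
=p_e-\frac1{p_e}\sum_{f\ne e}\Cov_\nu(\eta_e,\eta_f)
\le p_e+\frac{\Var_\nu(\eta_e)}{p_e}=1 .
\]

We also need a product formula. Let $X\subset E\setminus T$, let the elements
$e\in X$ carry distinct times $t_e\in(0,1/2)$, and write
$X_t=\{e\in X:t_e<t\}$. Then
\[
\frac{h_{1/2}(X\cup T)}{q(T)}
=\prod_{e\in X}b_{t_e}(e\mid X_{t_e}\cup T)\cdot
\exp\Big(-\int_0^{1/2}b_t(X_t\cup T)\,dt\Big).
\tag{4.4}
\]
Indeed, $\frac d{dt}\log h_t(S)=-b_t(S)$ for a fixed $S$, while at the time $t_e$
the function $t\mapsto h_t(X_t\cup T)$ is multiplied by
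$b_{t_e}(e\mid X_{t_e}\cup T)$.

\vspace{2mm}

{\it Step 3. The construction.} Let $\tau_e,u_e$, $e\in E$, be independent
uniform variables on $(0,1)$, independent of $\eta$. Put
\[
W=\{e\in\eta:\tau_e<1/2\},\qquad W_t=\{e\in\eta:\tau_e<t\},
\]
\[
A^T=\Big\{e\in W:\ u_e<
\frac{b_{\tau_e}(e\mid W_{\tau_e}\cup T)}{b_{\tau_e}(e\mid W_{\tau_e})}\Big\}.
\tag{4.5}
\]
The ratio in (4.5) involves {\it all} earlier elements of $W$, whether they
belong to $A^T$ or not. By (4.3) it lies in $[0,1]$ and does not increase with
$T$. It vanishes for $e\in T$. Hence (4.1) holds.

\vspace{2mm}

{\it Step 4. The density bound.} On the event $W=X$, the times
$(\tau_e)_{e\in X}$ have the constant density $h_{1/2}(X)$ on $(0,1/2)^X$. In
particular,
\[
\PP(W=X)=2^{-|X|}h_{1/2}(X).
\tag{4.6}
\]
Fix $T$ and $A\subset E\setminus T$, and set
$\rho_t(f\mid S)=b_t(f\mid S)-b_t(f\mid S\cup T)$. By (4.3), for every $S$,
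\[
\rho_t(f\mid S)\ge0,\qquad\sum_{f\in E}\rho_t(f\mid S)\le\frac{|T|}{1-t}.
\tag{4.7}
\]
Let $R\subset E\setminus A$ and $X=A\cup R$. Write $h_{1/2}(X)$ by means of
(4.4), with the empty set in place of $T$, and multiply by the acceptance and
rejection probabilities from (4.5). We find that on the event
$\{W=X,\ A^T=A\}$ the times have the density
\[
\prod_{e\in A}b_{t_e}(e\mid X_{t_e}\cup T)\;
\prod_{f\in R}\rho_{t_f}(f\mid X_{t_f})\;
\exp\Big(-\int_0^{1/2}b_t(X_t)\,dt\Big).
\tag{4.8}
\]
Let $A_t=A\cap X_t$. By (4.3),
\[
b_t(e\mid X_t\cup T)\le b_t(e\mid A_t\cup T),\qquad
b_t(X_t)\ge b_t(X_t\cup T)\ge b_t(A_t\cup T)-\frac{|R|}{1-t}.
\]
Since $\int_0^{1/2}dt/(1-t)=\log2$, formula (4.4) for the set $A$ shows that
(4.8) is at most
\[
\frac{h_{1/2}(A\cup T)}{q(T)}\cdot2^{|R|}\prod_{f\in R}\rho_{t_f}(f\mid X_{t_f}).
\tag{4.9}
\]

Keep the times of $A$ fixed. List the elements of $R$ as $f_1,\dots,f_k$, in the
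order of their times $s_1<\dots<s_k$. The factor of $f_i$ in the last product is
\[
\rho_{s_i}\big(f_i\mid A_{s_i}\cup\{f_1,\dots,f_{i-1}\}\big),
\]
which does not depend on $f_{i+1},\dots,f_k$. Sum over $f_k$, then over
$f_{k-1}$, and so on, using (4.7). Then integrate over $s_1<\dots<s_k$. The
result is at most $(|T|\log2)^k/k!$. Moreover,
\[
\sum_{k\ge0}2^k\,\frac{(|T|\log2)^k}{k!}=4^{|T|}.
\]
Integrating finally over the times of $A$ and using (4.6), we obtain
\[
q(T)\,\PP(A^T=A)\le4^{|T|}\,2^{-|A|}\,h_{1/2}(A\cup T)=8^{|T|}\,\PP(W=A\cup T).
\]
This is (4.2) for $Z\supset T$. For other $Z$ the left side of (4.2) vanishes.
\eop

\section{Tails and increasing events.}

\head{A. Upper estimate.}

\vspace{2mm}

Let a random set $\xi$ satisfy $\PP(S\subset\xi)\le\theta^{|S|}q(S)$ for all $S$.
The union bound over an optimal cover gives
\[
\PP(\xi\in\FF)\le c_\theta(\FF).
\tag{5.1}
\]
In particular, $\PP(\eta^{(p)}\in\FF)\le c_p(\FF)$.

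\head{B. Lower estimate.}

\head{Theorem 5.1.} {\it Let $\eta$ be repulsive, and let $\FF$ be increasing
and $\ell$-bounded. Then for $0<\theta\le1/(128r)$}
\[
\PP(\eta\notin\FF)\cdot c_\theta(\FF)\le256\,\theta .
\tag{5.2}
\]

The choice $\theta=1/(1024r)$ gives the alternative (1.1).

\head{Proof.} We follow the method of minimal fragments of \cite{PP1}. Its
independent rounds are replaced by colour classes of one sample. Take $W$ and
$A^T$ from Theorem 4.1, and put
\[
\ell_j=2^{r-j}-1\quad(0\le j\le r),\qquad
\pi_j=\frac1{2r}+2^{j-r-2}\quad(1\le j\le r).
\]
Then $\ell_0\ge\ell$, $\ell_r=0$ and $\sum_j\pi_j<1$. Let $\chi$ be a random
colouring of $E$, independent of all the above sets. Each element independently
gets the colour $j\le r$ with probability $\pi_j$, and the colour $r+1$
otherwise. Denote by $X_{<j}$ and $X_{\le j}$ the parts of a set $X$ with colours
less than $j$ and at most $j$.

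\vspace{2mm}

{\it Step 1. Fragments.} Let $1\le j\le r$. Call $T$ a $j$-{\it fragment}, with
{\it witness} $F\in\FF$, if
\[
F\subset T\cup A^T_{\le j},\qquad|F\setminus A^T_{<j}|\le\ell_{j-1}.
\tag{5.3}
\]
Call it {\it minimal} if none of its proper subsets is a $j$-fragment. If $F$ is
a witness for $T$, it is also a witness for $T\cap F$, because
$A^{T\cap F}\supset A^T$. As $T$ and $A^T$ are disjoint, a minimal $j$-fragment
satisfies
\[
T\subset F\setminus A^T_{<j}\quad\text{for each of its witnesses }F.
\tag{5.4}
\]
In particular, $|T|\le\ell_{j-1}$.

\vspace{2mm}

{\it Step 2. A random cover.} Let $\GG_j$ consist of the minimal $j$-fragments
with more than $\ell_j$ elements, and let $\GG=\bigcup_j\GG_j$. We show that
$\GG$ covers $\FF$ whenever $\eta\notin\FF$.

A minimal member $T_0$ of $\FF$ is a $1$-fragment, being its own witness. Given
a $j$-fragment $T_{j-1}$, choose a minimal $j$-fragment $T_j\subset T_{j-1}$. If
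$|T_j|>\ell_j$, then $T_j\in\GG$ and we stop. If $|T_j|\le\ell_j$ and $j<r$,
then (5.3) shows that $T_j$ is a $(j+1)$-fragment, and we continue. If we never
stopped, $T_r$ would be empty. Its witness would lie in
$A^\emptyset\subset\eta$, which is impossible. Consequently,
\[
\PP(\eta\notin\FF)\,c_\theta(\FF)\le\sum_{j=1}^r\sum_T\theta^{|T|}q(T)\,\PP(T\in\GG_j).
\tag{5.5}
\]

{\it Step 3. Counting.} Fix an ordering of $\FF$. For a set $Z$ and a colouring
$\chi$, let $F^*$ be the first member of $\FF$ with
\[
F^*\subset Z_{\le j},\qquad|F^*\setminus Z_{<j}|\le\ell_{j-1}.
\tag{5.6}
\]
Put $D_j(Z,\chi)=F^*\setminus Z_{<j}$, or $D_j(Z,\chi)=\emptyset$ if there is no
such member.

Fix $T$ with $|T|=m$, where $\ell_j<m\le\ell_{j-1}$. Let $\chi'$ be obtained
from $\chi$ by giving all of $T$ the colour $j$. For $Z=A^T\cup T$ and the
colouring $\chi'$, the conditions (5.6) are exactly (5.3). Thus, by (5.4),
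\[
T\in\GG_j\ \Longrightarrow\ T\subset D_j(A^T\cup T,\chi').
\]
The colouring $\chi'$ is independent of $A^T$ and $W$. Its law is that of $\chi$
conditioned on an event of probability $\pi_j^m$. Hence (4.2) gives
\[
q(T)\,\PP(T\in\GG_j)\le8^m\,\PP\big(T\subset D_j(W,\chi')\big)
\le(8/\pi_j)^m\,\PP\big(T\subset D_j(W,\chi)\big).
\]
The set $D_j(W,\chi)$ does not depend on $T$, and it has at most
$\ell_{j-1}\le2m-1$ elements. Therefore
\[
\sum_{|T|=m}\theta^mq(T)\,\PP(T\in\GG_j)\le\frac12\Big(\frac{32\,\theta}{\pi_j}\Big)^m .
\]
Since $\pi_j\ge1/(2r)$ and $\pi_j\ge2^{j-r-2}\ge1/(4m)$, we have
$32\theta/\pi_j\le\min(1/2,\,128m\theta)$. Each $m\ge1$ occurs for at most one
$j$. So the right side of (5.5) is at most
\[
\frac12\sum_{m\ge1}128\,m\,\theta\;2^{1-m}=256\,\theta .
\]
\eop

\head{Corollary 5.1.} {\it Under the assumptions of Theorem 5.1, suppose that
$\emptyset\notin\FF$, and let $p_*=\max\{p\in[0,1]:c_p(\FF)\le1/2\}$. Then}
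\begin{align*}
\PP(\eta^{(p)}\in\FF)&\le1/2&&\text{for }\ p\le p_*,\\
\PP(\eta^{(p)}\in\FF)&\ge1-1/(2r)&&\text{for }\ 1024\,r\,p_*<p\le1 .
\end{align*}

\head{Proof.} The first line is (5.1). For the second, apply Theorem 5.1 to
$\eta^{(p)}$ with $\theta=1/(1024r)$. The covering cost relative to $\eta^{(p)}$
is $c_{p\theta}(\FF)>1/2$. \eop

\vspace{2mm}

For the non-random set $\eta=E$ this is the theorem of Park and Pham. Combining
(5.1) and (5.2), we also get an extension of the spread lemma of
\cite{ALWZ,FKNP}.

\head{Corollary 5.2.} {\it Under the assumptions of Theorem 5.1, suppose that
some random member $\xi$ of $\FF$ satisfies
$\PP(S\subset\xi)\le\theta^{|S|}q(S)$ for all $S$. Then
$\PP(\eta\in\FF)\ge1-256\,\theta$.}

\vspace{2mm}

Only the values of $q$ on subsets of the possible values of $\xi$ have to be
estimated here.

\head{Example 5.1.} Fix $k\ge3$, let $k$ divide $n$, and let $E$ be the set of
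$k$-subsets of $\{1,\dots,n\}$. Let $\partial$ be the simplicial boundary matrix
from $k$-sets to $(k-1)$-sets. Then $K=n^{-1}\partial^*\partial$ is an orthogonal
projection. Its determinantal process $\eta$ is the random hypertree, the
higher-dimensional analogue of the uniform spanning tree; see \cite{Ly}.

We have $K_{ee}=k/n$, and $K_{ef}=0$ for disjoint $e,f$. So $q(S)=(k/n)^s$ for a
matching $S$ with $s$ edges. A uniformly random perfect matching $\xi$ satisfies
\[
\PP(S\subset\xi)=\prod_{i=0}^{s-1}\binom{n-ki-1}{k-1}^{-1}
\le\prod_{i=0}^{s-1}\Big(\frac nk-i\Big)^{1-k}
\le\Big(\frac{3k}n\Big)^{(k-1)s}.
\]
Apply Corollary 5.2 to $\eta^{(p)}$ with $p=C_kn^{2-k}\log n$ and $C_k$ large
enough. As $n\to\infty$, even this thinned hypertree contains a perfect matching
with probability $1-O(1/\log n)$. Its edge density has the order
$n^{1-k}\log n$, which is the threshold for independent edges \cite{JKV}.

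\section{Relation with convex functionals.}

We next ask what happens when the event is defined by a convex function. The
logarithm then disappears.

\head{Theorem 6.1.} {\it Let $\eta$ be repulsive, let $f:\RR^d\to\RR$ be convex
and non-decreasing, and let $\FF=\{F:f(1_F)\ge s\}$, $s\in\RR$. Then}
\[
\PP\big(f(2\eta)<s\big)\cdot c_{1/100}(\FF)\le\frac14 .
\tag{6.1}
\]

\head{Proof.} We combine Theorem 4.1 with a version of the argument in
\cite{PP2,BMM1}. For $F\in\FF$ choose a subgradient $w$ of $f$ at $1_F$; it is
non-negative. Order $F$ by decreasing $w_e$, and let $F_i$ consist of the first
$i$ elements. Suppose that
\[
|F_i\cap\eta|\ge i/2\qquad\text{for all }\ i\le|F|.
\tag{6.2}
\]
Summation by parts gives $(w,2\eta)\ge(w,1_F)$, and so $f(2\eta)\ge f(1_F)\ge s$.

Call $T$ a {\it fragment}, with witness $(F,j)$, where $F\in\FF$ and
$0\le j\le|F|$, if
\[
F_j\subset T\cup A^T,\qquad|F_i\cap A^T|\ge i/2\quad\text{for }\ j<i\le|F|.
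\]
Each $F\in\FF$ is a fragment, with witness $(F,|F|)$. Hence the family $\GG$ of
inclusion-minimal fragments covers $\FF$. If the empty set is a fragment, then
(6.2) holds for some $F$. Therefore
\[
\PP\big(f(2\eta)<s\big)\,c_{1/100}(\FF)\le
\sum_{T\ne\emptyset}100^{-|T|}q(T)\,\PP(T\in\GG).
\tag{6.3}
\]

By (4.1), a witness $(F,j)$ for $T$ is also a witness for $T\cap F_j$. Thus
$T\in\GG$ implies $T\subset F_j$ for each of its witnesses.

Let $T\in\GG$ and $|T|=m\ge1$. Take a witness with the least $j$; then $j\ge1$.
As $(F,j-1)$ is not a witness, $j-m=|F_j\cap A^T|<j/2$. So the set
$Z=A^T\cup T$ satisfies
\[
j\le2m-1,\qquad F_j\subset Z,\qquad|F_i\cap Z|\ge i/2+m\quad\text{for }\ j<i\le|F|.
\tag{6.4}
\]
Conversely, any pair satisfying (6.4) is a witness for $T$, since
$A^T=Z\setminus T$.

For an arbitrary $Z$, let $D_m(Z)=F_j$, where $(F,j)$ is the first pair, in a
fixed ordering, that satisfies (6.4). Let $D_m(Z)=\emptyset$ if there is none.
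We have shown that $T\in\GG$ implies $T\subset D_m(A^T\cup T)$. By (4.2),
\[
\sum_{|T|=m}q(T)\,\PP(T\in\GG)\le8^m\sum_{|T|=m}\PP\big(T\subset D_m(W)\big)
\le8^m\,2^{2m-1}.
\]
So the right side of (6.3) is at most $\frac12\sum_{m\ge1}(0.32)^m<\frac14$.
\eop

\head{Corollary 6.1.} {\it Let $\eta$ be repulsive, and let a random set $\xi$
satisfy $\PP(S\subset\xi)\le100^{-|S|}q(S)$ for all $S$. Then
$\EE f(\xi)\le\EE f(2\eta)$ for each convex non-decreasing $f:\RR^d\to\RR$.}

\head{Proof.} By (5.1) and (6.1),
\[
\PP\big(f(2\eta)<s\big)\,\PP\big(f(\xi)\ge s\big)\le1/4 .
\tag{6.5}
\]
We now use the tensor power argument of \cite{ST}. The assumptions remain true
for $N$ independent copies of $\xi$ and of $\eta$, placed side by side. Apply
(6.5) to these and to the function $N^{-1}\sum_{i\le N}f(x^i)$. If
$\EE f(2\eta)<s<\EE f(\xi)$, both probabilities tend to $1$ by the law of large
numbers. This is a contradiction. \eop

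\section{Relation with rearrangement invariant norms.}

We return to real-valued vectors and to the question of the introduction. In the
next theorem the marginal tails are arbitrary; they may, for example, be
exponential or Gaussian.

\head{Theorem 7.1.} {\it Let $\eta$ be repulsive. Let $Y_1,\dots,Y_d\ge0$ be
independent of each other and of $\eta$, and put
$\zeta=(\eta_1Y_1,\dots,\eta_dY_d)$. Suppose that a random vector $\xi\ge0$
satisfies, for some $L\ge1$,
\[
U(\xi,x)\le L^{|\supp x|}\,U(\zeta,x),\qquad x\in\RR^d_+ .
\tag{7.1}
\]
Then for each convex non-decreasing $f:\RR^d\to\RR$}
\[
\EE f(\xi)\le\EE f(800\,L\,\zeta).
\tag{7.2}
\]

Both expectations exist in $(-\infty,\infty]$, because $f\ge f(0)$ on $\RR^d_+$.

\head{Proof.} Let $Q_j(v)=\inf\{y\ge0:\PP(Y_j>y)\le v\}$. We may assume that
$Y_j=Q_j(V_j)$, where the $V_j$ are independent uniform variables on $(0,1)$,
independent of $\eta$. Put $y_{j,0}=0$ and $y_{j,k}=Q_j(2^{-k})$ for $k\ge1$.
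Then $\PP(Y_j>y_{j,k})\le2^{-k}$ for all $k\ge0$.

Fix $m$, and define two random subsets of $E\times\{1,\dots,m\}$:
\begin{align*}
\hat\xi&=\{(j,k):\ y_{j,k-1}<\xi_j\le y_{j,k}\},\\
\hat\eta&=\{(j,k):\ j\in\eta,\ 2^{-k-1}<V_j\le2^{-k}\}.
\end{align*}
By Lemma 3.1(b), $\hat\eta$ is repulsive. The set $\hat\xi$ contains at most one
pair for each $j$. By passing to a limit, (7.1) extends to strict inequalities.
So for $S=\{(j,k_j):j\in J\}$
\[
\PP(S\subset\hat\xi)\le L^{|J|}\,q(J)\prod_{j\in J}2^{-k_j+1}
=(4L)^{|S|}\,\PP(S\subset\hat\eta).
\]
Thus Corollary 6.1 applies to $\hat\eta$ and to the thinning
$\hat\xi^{(\delta)}$ with $\delta=1/(400L)$.

Let $(\Pi z)_j=\sum_ky_{j,k}z_{jk}$, and let $\xi^m$ have the coordinates
$\xi_j1\{\xi_j\le y_{j,m}\}$. Then $\xi^m\le\Pi\hat\xi$ and
$\Pi\hat\eta\le\zeta$. Jensen's inequality and Corollary 6.1 yield
\[
\EE f(\xi^m)\le\EE f(\Pi\hat\xi)\le\EE f\big(\delta^{-1}\Pi\hat\xi^{(\delta)}\big)
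\le\EE f\big(2\delta^{-1}\Pi\hat\eta\big)\le\EE f(800\,L\,\zeta).
\]
Finally, $\PP(\xi_j>y_{j,m})\le L2^{-m}$, so $\xi^m$ increases to $\xi$ almost
surely. Monotone convergence gives (7.2). \eop

\vspace{2mm}

For vectors of arbitrary sign we take, as in \cite{OS}, the maximum over all
orthants.

\head{Corollary 7.1.} {\it Let $\zeta$ be as in Theorem 7.1, and let a random
vector $\xi\in\RR^d$ satisfy
\[
\max_{\epsilon\in\{-1,1\}^d}
\PP\big(\epsilon_j\xi_j\ge x_j\ \text{ for all }j\in\supp x\big)\le U(\zeta,x),
\qquad x\in\RR^d_+ .
\]
Let $\|\cdot\|$ be a norm on $\RR^d$ invariant under changes of signs of the
coordinates. Then for each convex non-decreasing $N:\RR_+\to\RR_+$
\[
\EE N(\|\xi\|)\le\EE N(1600\,\|\zeta\|).
\]
In particular, each $L_p$ norm $(p\ge1)$, Luxemburg--Orlicz norm and Grand
Lebesgue norm of $\|\xi\|$ is at most $1600$ times that of $\|\zeta\|$.}

\head{Proof.} The vector $(|\xi_j|)_j$ satisfies (7.1) with $L=2$. Take
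$f(x)=N(\|x^+\|)$, where $x^+$ is the coordinatewise positive part. \eop

\section{Bounds for sums of independent copies.}

The factor $\theta^{|S|}$ can be removed from the covering cost if one sample is
replaced by several. Let $\eta^1,\dots,\eta^k$ be independent copies of a
repulsive vector $\eta$. The support of their sum is
$\eta^1\cup\dots\cup\eta^k$.

\head{Theorem 8.1.} {\it If $\FF$ is increasing and $\ell$-bounded, and
$k\ge128r$, then}
\[
\PP(\eta^1\cup\dots\cup\eta^k\notin\FF)\cdot c_1(\FF)\le256/k .
\]

\head{Proof.} The set $\eta'=\{(j,i):j\in\eta^i\}\subset E\times\{1,\dots,k\}$ is
repulsive. Let $q'$ and $c'_\theta$ be its tail function and covering cost. Let
$\FF'$ consist of the sets whose projection to $E$ belongs to $\FF$. We claim
that for every $k\ge1$
\[
c_1(\FF)\le c'_{1/k}(\FF').
\tag{8.1}
\]
Let $\GG'$ cover $\FF'$, and let $\chi:E\to\{1,\dots,k\}$ be a uniformly random
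map. The sets $S$ for which the graph of $\chi|_S$ belongs to $\GG'$ form a cover
of $\FF$. If $G\in\GG'$ is the graph of a function on $S$, then it is the graph
of $\chi|_S$ with probability $k^{-|G|}$, and $q(S)\le q'(G)$ by Lemma 3.1(c).
Averaging over $\chi$ proves (8.1).

The family $\FF'$ is increasing and $\ell$-bounded. Apply Theorem 5.1 to it with
$\theta=1/k$. \eop

\vspace{2mm}

The same device gives the selector theorem in Talagrand's form.

\head{Corollary 8.1.} {\it Let $\eta$ be repulsive, let $H\subset\RR^d_+$ be
bounded, and suppose that $M=\EE\sup_{t\in H}(t,\eta)>0$. Then the family
\[
\FF=\Big\{S:\ \sup_{t\in H}\sum_{j\in S}t_j\ge400\,M\Big\}
\]
has a cover $\GG$ with $\sum_{S\in\GG}\PP(S\subset\eta)\le1/2$.}

\head{Proof.} Take $k=100$ and $f(z)=\sup_{t\in H}\sum_{j,i}t_jz_{ji}$. Then
$\EE f(2\eta')\le200M$, so $\PP(f(2\eta')<400M)\ge1/2$. Also $f\ge400M$ on
$\FF'$. Theorem 6.1 gives $c'_{1/100}(\FF')\le1/2$, and (8.1) finishes the
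proof. \eop

\section{Concluding remarks.}

\head{A. Random permutations.}

\vspace{2mm}

Theorems 5.1 and 6.1 use nothing about $\eta$ except (4.1) and (4.2). They also
hold, with the same constants, for the graph $\eta$ of a uniformly random
permutation of $n$ points.

To see this, let $W=\eta^{(1/2)}$, and let $A^T$ be the part of $W$ outside the
rows and columns met by $T$. Then (4.1) is clear. In (4.2) it suffices to
consider disjoint $T$ and $A$ whose union is a partial permutation. Let $|T|=m$
and $|A|=a$. At least $n-2m$ points of $\eta$ lie outside the rows and columns
of $T$. Hence
\[
q(T)\,\PP(A^T=A)\le\frac{(n-m)!}{n!}\,\frac{(n-a)!}{n!}\,2^{2m-n}
\le4^m\,\frac{(n-a-m)!}{n!}\,2^{-n},
\]
and the right side equals $4^m\,\PP(W=A\cup T)$.

\head{B. On the assumptions.}

\vspace{2mm}

The logarithm in Theorem 5.1 is needed already for independent coordinates
\cite{KK}. Some restriction on the dependence is also needed. Let $\eta$ equal
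$E$ or $\emptyset$, each with probability $1/2$, and let $\FF$ consist of all
non-empty sets. Then $\ell=1$, $\PP(\eta\notin\FF)=1/2$ and
$c_\theta(\FF)=\min(1,\theta d/2)$. So (5.2) fails for $\theta=1/1024$ and large
$d$.

\head{C. What is not proved here.}

\vspace{2mm}

A uniformly random basis of a general matroid may have positively correlated
coordinates, and then the sets (4.5) need not be monotone in $T$. We do not know
whether Theorem 5.1 holds for all matroids. Nor do we know whether the convex
domination in Corollary 6.1 can be upgraded to a coupling in which $\xi$ lies in
the union of a bounded number of dependent copies of $\eta$.

\begin{thebibliography}{99}

\bibitem{ALWZ} Alweiss R., Lovett S., Wu K., Zhang J.
{\it Improved bounds for the sunflower lemma.}
Ann. of Math. {\bf194} (2021), 795--815.

\bibitem{BMM1} Bednorz W., Martynek R., Meller R.
{\it The suprema of selector processes with the application to positive
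infinitely divisible processes.} arXiv:2212.14636.

\bibitem{BMM2} Bednorz W., Martynek R., Meller R.
{\it Small cover approach to the suprema of positive canonical processes.}
arXiv:2401.14045.

\bibitem{BBL} Borcea J., Br\"and\'en P., Liggett T.M.
{\it Negative dependence and the geometry of polynomials.}
J. Amer. Math. Soc. {\bf22} (2009), 521--567.

\bibitem{CE} Chen Y., Eldan R.
{\it Localization schemes: a framework for proving mixing bounds for Markov
chains.} arXiv:2203.04163.

\bibitem{DG} De Silva T., Gao P.
{\it Non-uniform Kahn--Kalai, spread, variants, and applications.}
arXiv:2603.13737.

\bibitem{FM} Feder T., Mihail M. {\it Balanced matroids.}
Proc. 24th ACM STOC (1992), 26--38.

\bibitem{FKNP} Frankston K., Kahn J., Narayanan B., Park J.
{\it Thresholds versus fractional expectation-thresholds.}
Ann. of Math. {\bf194} (2021), 475--495.

\bibitem{vH} van Handel R. {\it On the subgaussian comparison theorem.}
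arXiv:2512.18588.

\bibitem{JKV} Johansson A., Kahn J., Vu V. {\it Factors in random graphs.}
Random Structures Algorithms {\bf33} (2008), 1--28.

\bibitem{KK} Kahn J., Kalai G. {\it Thresholds and expectation thresholds.}
Combin. Probab. Comput. {\bf16} (2007), 495--502.

\bibitem{Ly} Lyons R. {\it Random complexes and $\ell^2$-Betti numbers.}
J. Topol. Anal. {\bf1} (2009), 153--175.

\bibitem{Mur} Murota K. {\it Discrete Convex Analysis.} SIAM, Philadelphia, 2003.

\bibitem{OS} Ostrovsky E., Sirota L.
{\it Vector rearrangement invariant Banach spaces of random variables with
exponential decreasing tails of distributions.} arXiv preprint, October 2015.

\bibitem{PV} Park B., Vondr\'ak J.
{\it A simple proof of the non-uniform Kahn--Kalai conjecture.}
arXiv:2306.12576.

\bibitem{PP1} Park J., Pham H.T. {\it A proof of the Kahn--Kalai conjecture.}
J. Amer. Math. Soc. {\bf37} (2024), 235--243.

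\bibitem{PP2} Park J., Pham H.T.
{\it On a conjecture of Talagrand on selector processes and a consequence on
positive empirical processes.} Ann. of Math. {\bf199} (2024), 1293--1321.

\bibitem{PemP} Pemantle R., Peres Y.
{\it Concentration of Lipschitz functionals of determinantal and other strong
Rayleigh measures.} Combin. Probab. Comput. {\bf23} (2014), 140--160.

\bibitem{Per} Perkins W.
{\it Searching for (sharp) thresholds in random structures: where are we now?}
arXiv:2401.01800.

\bibitem{ST} Song A., Talagrand M.
{\it A very short proof of the subgaussian convex-order comparison theorem.}
arXiv:2610.07876.

\bibitem{Tal} Talagrand M. {\it Are many small sets explicitly small?}
Proc. 42nd ACM STOC (2010), 13--36.

\bibitem{Weak} {\it Weak domination and convex order for Rademacher series.}
arXiv:2612.36381.

\end{thebibliography}

\end{document}
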